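# The Price of Heavy Tails for Inference in High-dimensional Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank Lasso estimates a sparse coefficient vector at the Gaussian rate with no moment condition on the errors. This paper shows that inference on a single coefficient is not equally insensitive to the error tails. For a high-dimensional partially linear model with independent errors, we determine the minimax rate for one coefficient in terms of the error law, the sparsity $q$ and the accuracy of the first-stage estimates. Suppose that the design covariance is known and that the nonparametric part is known up to root mean squared error $r$. Errors of finite variance then allow the rate $n^{-1/2}$ up to nearly linear sparsity. Cauchy, other non-Gaussian symmetric stable, and $t(2)$ errors allow it if and only if $q\log p=O(\sqrt n\vee r^{-4})$, even when the error law is known. Beyond this boundary, the loss is the standard deviation of the error truncated at an explicit level. We construct an estimator that attains the minimax rate without knowledge of the error law. When the two nuisance components are equally accurate, the debiased rank Lasso remains asymptotically normal for $q\log p=o(n^{2/3})$, and under these heavy-tailed laws no estimator is root-$n$ consistent beyond that order.

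**Keywords:** Debiasing, heavy-tailed error, minimax rate, partial residuals, rank Lasso

## 1. Introduction

Debiasing is the standard route to confidence intervals in sparse regression (Zhang and Zhang, 2014; van de Geer et al., 2014), and its limits are understood for Gaussian errors. With $p$ covariates and $q$ nonzero coefficients, Cai and Guo (2017) showed that the minimax rate for one coefficient is $n^{-1/2}+q\log p/n$ when the design covariance is unknown. It improves to $n^{-1/2}$, up to nearly linear sparsity, when the covariance is known; see also Javanmard and Montanari (2018).

A parallel literature removes the moment conditions on the errors. It includes median regression (Belloni et al., 2015), rank Lasso and its debiased version (Wang et al., 2020; Fan et al., 2020), and convoluted rank regression (Cai et al., 2025). Yang, Zhao and Li (2026) brought this approach to partially linear models. Their first-stage estimators are restricted only by their convergence rates, and their debiased rank Lasso is asymptotically normal under conditions that require $q=o(n^{1/3})$.

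These results suggest that, when the errors are independent of the covariates, a suitable robust score makes heavy tails irrelevant to rates. This paper determines when that is true. We study the model

$$Y=\mathbf x^{\rm T}\boldsymbol\beta+g(Z)+\epsilon,\qquad E(\mathbf x\mid Z)=\mathbf 0. \tag{1}$$

This is the partially linear model in partial residual form. The covariates have been centered given $Z$, and an independent first-stage fit has been subtracted from the response, so $g$ is the error of that fit.

Write $\rho=\sqrt{q\log p/n}$. Let $r$ bound the $L^m$ norm of $g$, and let $\nu$ bound the error of the available estimate of the first precision column. Our main result is that the minimax rate for $\beta_1$ is

$$\frac{\sigma(K_n)}{\sqrt n}+\rho\min(\rho,\nu),$$

where

$$\sigma^2(K)=1+E\min(\epsilon^2,K^2),\qquad K_n=\min\big\{K\ge1:\ K\ge\sqrt n\rho^2\ \text{ or }\ K^m\sigma(K)\ge\sqrt n\rho\, r^m\big\}. \tag{2}$$

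The second term interpolates between the two cases of Cai and Guo (2017). The first is the price of heavy tails. It can exceed $n^{-1/2}$ by a power of $n$, although the $\ell_2$ error of rank Lasso stays of order $\rho$.

Slow rates under infinite variance are known for regression under moment assumptions (Sun et al., 2020; see also Tajdini et al., 2026), but they occur already in fixed dimension. Here the error law may be known and has finite Fisher information, and the loss needs both components of (1). Our treatment of the first stage follows the structure-agnostic formulation of Balakrishnan et al. (2023). The lower bounds of Jin et al. (2025) and Gu et al. (2026) for partially linear models concern the interplay of the outcome and treatment regressions, rather than the tails of the outcome error.

Section 2 states the conditions and the rate of rank Lasso. Section 3 gives the minimax theorem, an estimator attaining it, and the range of validity of the debiased rank Lasso. Section 4 contains examples and Section 5 a discussion. The proofs are in the Appendix.

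## 2. Rank Lasso with an Inexact First Stage

### 2.1 Model and Conditions

We observe $N=3n$ independent copies of $(Y,\mathbf x,Z)$ from (1), with $Z\in[0,1]$, and divide them into subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. Fix $M\ge3$ and an integer $m\ge2$. The quantities $p$, $q$ and $r,\nu\in[0,1]$ may depend on $n$, subject to

$$2\le q\le n^{1-1/M},\qquad n\vee q^3\le p\le n^M. \tag{3}$$

Let $\boldsymbol\Sigma=E(\mathbf x\mathbf x^{\rm T})$, let $\mathbf e_1$ be the first coordinate vector, and put $\lambda_0=\sqrt{\log p/n}$.

**(C1)** $\|\boldsymbol\beta\|_0\le q$ and $E|g(Z)|^m\le r^m$.

**(C2)** Almost surely, $E(\mathbf x\mathbf x^{\rm T}\mid Z)\succeq M^{-1}\mathbf I$ and $E[\exp\{(\mathbf a^{\rm T}\mathbf x)^2/M^2\}\mid Z]\le2$ for all unit vectors $\mathbf a$.

**(C3)** The statistician is given a nonrandom vector $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_2\le M$ and $\|\boldsymbol\Sigma\boldsymbol\theta-\mathbf e_1\|_2\le\nu$.

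**(C4)** The error $\epsilon$ is independent of $(\mathbf x,Z)$. It has a fixed, absolutely continuous density $f$ with $\int f'^2/f<\infty$.

Denote by $\mathcal P_n(f)$ the class described by (1) and (C1)–(C4).

Condition (C1) with $m=2$ is the mean squared form of the first-stage condition discussed by Yang et al. (2026). The value $r=1$ allows an inconsistent first stage. In Condition (C3), $\nu=0$ means that the first column of $\boldsymbol\Sigma^{-1}$ is known, while $\nu=1$ permits $\boldsymbol\theta=\mathbf 0$ and so assumes nothing. Condition (C4) involves no moments. We write $F$ for the distribution function of $\epsilon$, and $F^*$, $f^*$ for the distribution function and density of $\epsilon_1-\epsilon_2$.

One further condition is used only for the lower bound.

**(C5)** The ratio $|f'|/f$ is bounded, and $f(t)\asymp f_0(|t|)$ on $\mathbb R$. Here $f_0:[0,\infty)\to(0,\infty)$ is nonincreasing and regularly varying with index $-1-\alpha$ for some $\alpha>0$.

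It holds for all Student laws and all non-Gaussian symmetric stable laws.

Unless stated otherwise, positive constants $c,C$ depend only on $(M,m,f)$, and stochastic orders are uniform over $\mathcal P_n(f)$.

### 2.2 Rates of Convergence

Let $\widehat{\boldsymbol\beta}$ minimize the rank Lasso criterion of Wang et al. (2020) on $\mathcal D_1$:

$$\frac1{n(n-1)}\sum_{i\ne j}\big|Y_i-Y_j-(\mathbf x_i-\mathbf x_j)^{\rm T}\mathbf b\big|+c_\lambda\lambda_0\|\mathbf b\|_1 .$$

**Lemma 1** *There is a choice of $c_\lambda$, depending only on $M$, such that under (C1)–(C4), with probability tending to one,*

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le C\rho,\qquad\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le Cq\lambda_0 .$$

Thus neither the error tails nor the first-stage error affect these rates.

## 3. Limits of Robust Statistical Inference

### 3.1 The Minimax Rate for an Individual Coefficient

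Fix $\alpha_0\in(0,1/2)$ and define

$$\mathcal R_n(f)=\inf\Big\{\ell>0:\ \inf_{\widetilde\beta_1}\ \sup_{\mathcal P_n(f)}{\rm pr}(|\widetilde\beta_1-\beta_1|>\ell)\le\alpha_0\Big\}.$$

The estimators may use $f$, $\boldsymbol\theta$ and all parameters of the class. Equivalently, $\mathcal R_n(f)$ is the smallest half-length of a uniformly valid confidence interval of fixed length.

**Theorem 2** *Let $K_n$ be given by (2). For all large $n$ the following statements hold, with constants that may also depend on $\alpha_0$.*

*(i) For every $f$ satisfying (C4),*

$$\mathcal R_n(f)\le C\big\{\sigma(K_n)/\sqrt n+\rho\min(\rho,\nu)\big\}.$$

*The bound is attained by the estimator of Section 3.2, which does not depend on $f$.*

*(ii) If $f$ also satisfies (C5), then*

$$\mathcal R_n(f)\ge c\big\{\sigma(K_n)/\sqrt n+\rho\min(\rho,\nu)\big\}.$$

*The lower bound $c\,\sigma(K_n)/\sqrt n$ holds even if $\boldsymbol\Sigma=\mathbf I$, $Z$ is uniform and $\mathbf x$ is Gaussian given $Z$.*

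The function $\sigma$ is bounded exactly when $E\epsilon^2<\infty$. The sequence $K_n$ is bounded exactly when $\min(\sqrt n\rho^2,\sqrt n\rho r^m)$ is bounded. This gives the following dichotomy.

**Corollary 3** *Let $\nu=0$. If $E\epsilon^2<\infty$, then $\mathcal R_n(f)=O(n^{-1/2})$ throughout (3). If $E\epsilon^2=\infty$ and (C5) holds, then*

$$\mathcal R_n(f)=O(n^{-1/2})\quad\text{if and only if}\quad q\log p=O(\sqrt n\vee r^{-2m}).$$

Theorem 2 also gives two positive results for every $f$ satisfying (C4). For the sparse linear model with known covariance, where $r=\nu=0$, the rate is $n^{-1/2}$ up to nearly linear sparsity. For unknown covariance, the bound $\sigma(K_n)\le\sqrt2K_n$ gives the Gaussian rate $n^{-1/2}+q\log p/n$, with no sparsity assumption on $\boldsymbol\Sigma^{-1}$.

**Remark 4** *The lower bound comes from a population with two hidden groups. In the large group, the first covariate has a slight negative correlation with an unknown sparse combination of the others, and this cancels the effect of $\beta_1$. In the small group the correlation is positive, so that the pooled covariance is exactly $\mathbf I$. The usable information about $\beta_1$ lies in the small group, whose responses are displaced by $g$ by amounts up to $K_n$. Heavy-tailed errors hide these observations among outliers of the same size. Downweighting the outliers creates bias, while retaining them costs the variance $\sigma^2(K_n)$.*

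### 3.2 An Estimator Attaining the Rate

Put $\widehat\epsilon_i=Y_i-\mathbf x_i^{\rm T}\widehat{\boldsymbol\beta}$ and $W_i=\boldsymbol\theta^{\rm T}\mathbf x_i$. We define corrections to $\widehat\beta_1$ computed on $\mathcal D_3$. They use constants $b_0\in(0,1)$ and $\Gamma\ge1$, chosen in the Appendix as functions of $(M,m)$ only. Call a pair $(K,b)$ *admissible* if

$$K\ge1,\qquad\sigma(K)/K\le b\le b_0,\qquad\lambda_0\le b_0b .$$

**Sine correction.** Let $k=m\vee\lceil2M\rceil$ and

$$\widehat\Delta_{\rm s}=\sum_{l=1}^k(-1)^{l-1}\binom kl\widehat\Phi(l/K),\qquad\widehat\Phi(\omega)=\frac{\sum_{i,j}W_i\sin\{\omega(\widehat\epsilon_i-\widehat\epsilon_j)\}}{\omega\sum_{i,j}\cos\{\omega(\widehat\epsilon_i-\widehat\epsilon_j)\}} .$$

The sign in the Wilcoxon score is replaced by a sine, as in the functional least squares of Chambers and Heathcote (1981). The error law cancels from the population version of $\widehat\Phi$, and the alternating sum is a Richardson extrapolation to frequency zero.

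**Lemma 5** *Under (C1)–(C4), uniformly over admissible $(K,b)$,*

$$\widehat\beta_1+\widehat\Delta_{\rm s}-\beta_1=O_p(Kb/\sqrt n+\rho r^mK^{-m}+\rho\nu).$$

**Sequential corrections.** Let $\psi(t)=K\tanh(t/K)$. A bounded score changes the Hessian, whose inverse is then neither known nor sparse. We avoid estimating it by adjusting the debiasing direction after each observation.

Start from $\mathbf S_0=\mathbf 0\in\mathbb R^p$. At step $i$, let $\boldsymbol\pi_i$ be the unit vector in the direction of $(\sinh(\eta S_{i-1,j}))_{j\le p}$, with $\boldsymbol\pi_i=\mathbf 0$ if $\mathbf S_{i-1}=\mathbf 0$. Set $\mathbf S_i=\mathbf S_{i-1}+\mathbf D_i$ according to one of two rules:

$$\begin{aligned}
\text{(a)}\quad&\eta=\lambda_0/b,&&\boldsymbol\theta_i=\boldsymbol\theta-\Gamma b\,\boldsymbol\pi_i,&&\mathbf D_i=(\boldsymbol\theta_i^{\rm T}\mathbf x_i)\psi'(\widehat\epsilon_i)\mathbf x_i-W_i\mathbf x_i;\\
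\text{(b)}\quad&\eta=\lambda_0,&&\boldsymbol\theta_i=-\Gamma\boldsymbol\pi_i,&&\mathbf D_i=(\boldsymbol\theta_i^{\rm T}\mathbf x_i)\psi'(\widehat\epsilon_i)\mathbf x_i-\mathbf e_1 .
\end{aligned}$$

Let $\widehat\Delta_{\rm a}$ and $\widehat\Delta_{\rm b}$ be the resulting values of $n^{-1}\sum_i(\boldsymbol\theta_i^{\rm T}\mathbf x_i)\psi(\widehat\epsilon_i)$. The construction combines approachability (Blackwell, 1956), the hyperbolic cosine potential (Spencer, 1977) and predictable debiasing weights (Deshpande et al., 2018).

**Lemma 6** *Under (C1)–(C4), uniformly over admissible $(K,b)$,*

$$\widehat\beta_1+\widehat\Delta_{\rm a}-\beta_1=O_p(Kb/\sqrt n+\rho^2b+\rho\nu),\qquad\widehat\beta_1+\widehat\Delta_{\rm b}-\beta_1=O_p(Kb/\sqrt n+\rho^2).$$

**The final estimator.** On $\mathcal D_2$, compute $\widehat\sigma^2(K)=1+n^{-1}\sum_i\min(\widehat\epsilon_i^2,K^2)$. Let $\widehat K$ be the smallest $K\in\{1,2,4,\ldots\}$ such that $5\widehat\sigma(K)\le b_0K$ and at least one of the inequalities

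$$K\ge\sqrt n\rho^2,\qquad K^m\widehat\sigma(K)\ge\sqrt n\rho r^m$$

holds. Put $\widehat b=5\widehat\sigma(\widehat K)/\widehat K$. Using $(\widehat K,\widehat b)$, add to $\widehat\beta_1$ the correction

- $\widehat\Delta_{\rm b}$, if $\nu>\rho$;
- $\widehat\Delta_{\rm a}$, if $\nu\le\rho$ and $\widehat K\ge\sqrt n\rho^2$;
- $\widehat\Delta_{\rm s}$, otherwise.

### 3.3 The Range of the Debiased Rank Lasso

We now apply the correction of Yang et al. (2026) on a subsample independent of $\widehat{\boldsymbol\beta}$. It gives $\widehat\beta_1+T/\widehat f^*$, where, with $h=n^{-1/4}$,

$$T=\frac{\sum_{i\ne j}W_i\,{\rm sign}(\widehat\epsilon_i-\widehat\epsilon_j)}{2n(n-1)},\qquad\widehat f^*=\frac{\sum_{i\ne j}I(|\widehat\epsilon_i-\widehat\epsilon_j|\le h)}{2hn(n-1)} .$$

Let $\widehat\beta_1^{\rm d}$ be the average of the three estimators obtained by rotating the subsamples.

**Theorem 7** *Assume (C1)–(C4), $r+\nu\to0$ and $\sqrt n\rho(\nu+r^2+\rho^2)\to0$. Then*

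$$\sqrt{12N}\,f^*(0)\,(\widehat\beta_1^{\rm d}-\beta_1)\big/\sqrt{(\boldsymbol\Sigma^{-1})_{11}}\ \xrightarrow{d}\ \mathcal N(0,1).$$

Take $m=2$, $\nu=0$, $r\ge\rho$ and $q\log p/\sqrt n\to\infty$. Theorem 7 applies when $r^4q\log p\to0$. When $r^4q\log p\to\infty$, Corollary 3 rules out every root-$n$ consistent estimator under infinite variance and (C5). In this regime the debiased rank Lasso therefore reaches the boundary for all methods. For $r=\rho$, that boundary is $q\log p\asymp n^{2/3}$.

## 4. Examples

Let $\nu=0$. For a Student law with $\alpha<2$ degrees of freedom, or a symmetric $\alpha$-stable law with $\alpha<2$, we have $\sigma(K)\asymp K^{1-\alpha/2}$. Theorem 2 becomes

$$\mathcal R_n(f)\asymp\frac1{\sqrt n}\left[1\vee\min\left\{\frac{q\log p}{\sqrt n},\ (r^{2m}q\log p)^{1/(2m+2-\alpha)}\right\}\right]^{1-\alpha/2}.$$

For $t(2)$ errors, $\sigma^2(K)\asymp\log(eK)$. Table 1 compares three cases.

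| First stage | Sparsity | Finite variance | $t(2)$ | Cauchy |
|---|---|---|---|---|
| $r=\rho$ | $s\le2/3$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $r=\rho$ | $2/3<s<1$ | $n^{-1/2}$ | $\sqrt{\log n/n}$ | $n^{(3s-7)/10}$ |
| $r=1$ | $s\le1/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $r=1$ | $1/2<s\le5/8$ | $n^{-1/2}$ | $\sqrt{\log n/n}$ | $n^{(2s-3)/4}$ |
| $r=1$ | $5/8<s<1$ | $n^{-1/2}$ | $\sqrt{\log n/n}$ | $n^{(s-5)/10}$ |

Table 1: Minimax rates for $m=2$, $\nu=0$ and $q\log p\asymp n^s$.

## 5. Discussion

Under heavy tails, the norm in which the first stage is accurate matters. If $\sup_z|g(z)|\le n^{-c}$, then (C1) holds for every $m$, and a large $m$ gives $K_n=1$. Replacing uniform accuracy by mean squared accuracy leaves the rate unchanged under finite variance, but can cost a power of $n$ otherwise.

The estimator of Section 3.2 does not use $Z$, so Theorem 2 also holds when $Z$ is unobserved. Model (1) is then a sparse linear model with error $g(Z)+\epsilon$. In our lower bound, this error is symmetric given $\mathbf x$ whenever $f$ is symmetric. The obstruction therefore also applies to heteroscedastic median regression with known covariance.

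The results have limitations. The upper bounds take $E(\mathbf x\mid Z)$ as known, whereas Yang et al. (2026) estimate it, and the final estimator uses $(q,r,\nu,m,M)$. The lower bound ranges over all first-stage errors allowed by (C1). We have not determined the rate when $g$ is also smooth.

## Appendix A. Technical Details

Write $g_i=g(Z_i)$, $\boldsymbol\delta=\boldsymbol\beta-\widehat{\boldsymbol\beta}$, $d=\|\boldsymbol\delta\|_2$ and $u_i=\mathbf x_i^{\rm T}\boldsymbol\delta$, so that $\widehat\epsilon_i=\epsilon_i+g_i+u_i$. We drop the index for a generic observation.

In Sections A.2–A.4 and A.6 we condition on $\mathcal D_1$ and work on the event of Lemma 1. There $d\le C\rho$, and $d\le1/M$ for large $n$. Given $(Z,\epsilon)$, every linear form in $\mathbf x$ is centered and sub-Gaussian. Also,

$$|E(Wu)-\delta_1|\le d\nu,\qquad E\min\{(\epsilon+g)^2,K^2\}\le2\sigma^2(K). \tag{4}$$

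The function $\sigma$ is continuous and nondecreasing, and $\sigma(K)/K$ decreases to zero. Admissibility implies $1/K\le b$.

By (C4), $f$ is bounded and $\int f'^2<\infty$. Hence

$$0\le f^*(0)-f^*(t)=\tfrac12\int\{f(y+t)-f(y)\}^2\,dy\le Ct^2. \tag{5}$$

### A.1 Proof of Lemma 1

Let $Q_n(\boldsymbol\gamma)$ be the unpenalized criterion at $\boldsymbol\beta+\boldsymbol\gamma$ minus its value at $\boldsymbol\beta$, and let $Q=EQ_n$. Put $H(t)=E(|\epsilon_1-\epsilon_2+t|-|\epsilon_1-\epsilon_2|)$, so that $H''=2f^*$. With $g_{12}=g_1-g_2$ and $s=(\mathbf x_1-\mathbf x_2)^{\rm T}\boldsymbol\gamma$, the identity $E(s\mid Z_1,Z_2)=0$ gives

$$Q(\boldsymbol\gamma)=E\{H(g_{12}-s)-H(g_{12})+sH'(g_{12})\}.$$

The integrand is nonnegative. By (5), there is $\tau_0>0$ such that it is at least $f^*(0)s^2/2$ when $|g_{12}|\vee|s|\le\tau_0$.

Since ${\rm pr}(|g|\le2)\ge3/4$, partitioning $[-2,2]$ into intervals of length at most $\tau_0$ shows that ${\rm pr}(|g_{12}|\le\tau_0)\ge c$. By (C2),

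$$E\{s^2I(|s|\le\tau_0)\mid Z_1,Z_2\}\ge2\|\boldsymbol\gamma\|_2^2/M-C\|\boldsymbol\gamma\|_2^4 .$$

Thus $Q(\boldsymbol\gamma)\ge c\|\boldsymbol\gamma\|_2^2$ whenever $\|\boldsymbol\gamma\|_2\le c$.

For a constant $D$, let $t=4D\sqrt q\rho$ and $\mathcal K=\{\boldsymbol\gamma:\|\boldsymbol\gamma\|_2\le D\rho,\ \|\boldsymbol\gamma\|_1\le t\}$. The statistic $Q_n$ is an average, over permutations, of means over $\lfloor n/2\rfloor$ disjoint pairs. Therefore $V=\sup_{\mathcal K}|Q_n-Q|$ is at most an average of identically distributed suprema of empirical processes. Call one of them $V_0$. Symmetrization, contraction and the sub-Gaussian maximal inequality give $EV_0\le C_0\lambda_0t$, with $C_0=C_0(M)$.

We use Theorem 4 of Adamczak (2008) in integrated form. If $G=\sup_a|\sum_i\xi_i(a)|$ for independent, centered, separable processes $\xi_i$, then

$$E(G-2EG)_+\le C\Big[\sup_a\Big\{\sum_iE\xi_i^2(a)\Big\}^{1/2}+\big\|\max_i\sup_a|\xi_i(a)|\big\|_{\psi_1}\Big].$$

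Our summands, before centering, are bounded in absolute value by $|s|$. Convexity therefore yields

$$E(V-2C_0\lambda_0t)_+\le C\big(t/\sqrt n+t\sqrt{\log p}/n\big)=o(\lambda_0t).$$

Hence $V\le3C_0\lambda_0t=12C_0D\rho^2$ with probability tending to one.

The increment of the penalty is at least $c_\lambda\lambda_0(\|\boldsymbol\gamma\|_1-2\sqrt q\|\boldsymbol\gamma\|_2)$. Take $c_\lambda=7C_0$ and consider the boundary of $\mathcal K$. Where $\|\boldsymbol\gamma\|_1=t$, the increment of the penalized criterion is at least $2C_0D\rho^2$. Where $\|\boldsymbol\gamma\|_2=D\rho$, it is at least $(cD^2-26C_0D)\rho^2$. Both are positive for large $D$, so by convexity every minimizer lies in $\boldsymbol\beta+\mathcal K$. ∎

### A.2 Proof of Lemma 5

Here and in Section A.3, constants depend only on $(M,m)$ until the bounds of Lemma 1 are substituted. Fix $\omega=l/K$ with $1\le l\le k$, and define

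$$\varphi=Ee^{{\rm i}\omega\epsilon},\qquad A=E\{We^{{\rm i}\omega(g+u)}\},\qquad B=Ee^{{\rm i}\omega(g+u)}.$$

*Stochastic error.* Let $\widehat A=n^{-1}\sum_j(W_j-\overline W)(e^{{\rm i}\omega\widehat\epsilon_j}-1)$ and $\widehat B=n^{-1}\sum_je^{{\rm i}\omega\widehat\epsilon_j}$. Antisymmetry of the sine gives $\widehat\Phi(\omega)={\rm Re}\{\widehat A/({\rm i}\omega\widehat B)\}$. By (4),

$$E\{(1+W^2)|e^{{\rm i}\omega\widehat\epsilon}-1|^2\}\le Cb^2 .$$

Since $EW=0$, Chebyshev's inequality gives $\widehat A=\varphi A+O_p(b/\sqrt n)$ and $\widehat B=\varphi B+O_p(b/\sqrt n)$. Moreover, $|\varphi A|+|\varphi B-1|\le Cb\le1/2$ for small $b_0$. It follows that $|B|\ge1/2$ and

$$\widehat\Phi(\omega)={\rm Re}\{A/({\rm i}\omega B)\}+O_p(Kb/\sqrt n). \tag{6}$$

*Bias.* For complex $z$, let $P(z)=\sum_{j=0}^{m-1}({\rm i}zg)^j/j!$ and define the entire functions

$$A_0(z)=E\{WP(z)(e^{{\rm i}zu}-1)\},\qquad B_0(z)=E\{P(z)e^{{\rm i}zu}\}.$$

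Because $E(W\mid Z)=0$, we have $A=E\{We^{{\rm i}\omega g}(e^{{\rm i}\omega u}-1)\}$. Using $|e^{{\rm i}\omega g}-P(\omega)|\le|\omega g|^m$ and conditioning on $Z$,

$$|A-A_0(\omega)|\le C\omega d(\omega r)^m,\qquad|B-B_0(\omega)|\le(\omega r)^m. \tag{7}$$

For $|z|(d+r)\le1$, we have $E|P(z)-1|\le C|z|r$ and $E(|e^{{\rm i}zu}-1|^2\mid Z)\le C|z|^2d^2$. So there is $c_1>0$ such that $|B_0(z)-1|\le1/2$ and $|A_0(z)|\le C|z|d$ on the disc $|z|(d+r)\le c_1$. On this disc,

$$\Phi(z)=A_0(z)/\{{\rm i}zB_0(z)\}$$

is analytic and bounded by $Cd$, with $\Phi(0)=E(Wu)$.

If $kb_0\le c_1/4$, the interval $[0,k/K]$ lies in the disc of half the radius. The finite difference formula and Cauchy's estimate then give

$$\Big|\Phi(0)-\sum_{l=1}^k(-1)^{l-1}\binom kl\Phi(l/K)\Big|\le K^{-k}\sup_{[0,k/K]}|\Phi^{(k)}|\le Cd\Big(\frac{d+r}K\Big)^k .$$

By (7), $|A/({\rm i}\omega B)-\Phi(\omega)|\le Cd(r/K)^m$. Finally, $(r/K)^k\le(r/K)^m$, and $\rho^k=o(n^{-1/2})$ by (3). Combining these bounds with (4), (6) and $Kb\ge1$ proves the lemma. ∎

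### A.3 Proof of Lemma 6

Let $E_i$ denote expectation given the first $i-1$ observations. We have $|\psi(t)|\le|t|\wedge K$ and $|\psi''|\le1/K$. The variable $\chi=1-\psi'(\widehat\epsilon)$ satisfies

$$0\le\chi\le\min(1,\chi_0+b|u|),\qquad\chi_0=\min(1,|\epsilon+g|/K).$$

By (4), $E\chi_0^2\le2b^2$. The Cauchy–Schwarz inequality gives a constant $C_1\ge1$ such that, for unit vectors $\boldsymbol\pi$ and small $b_0$,

$$|E(\chi W\boldsymbol\pi^{\rm T}\mathbf x)|\le C_1b,\qquad E\{(1-\chi)(\boldsymbol\pi^{\rm T}\mathbf x)^2\}\ge M^{-1}-C_1b\ge(2M)^{-1}.$$

Set $\Gamma=2MC_1$. Under rule (a),

$$\mathbf D_i=-\{\chi_iW_i+\Gamma b(1-\chi_i)\boldsymbol\pi_i^{\rm T}\mathbf x_i\}\mathbf x_i .$$

For $\boldsymbol\pi_i\ne\mathbf 0$, the drift $\boldsymbol\pi_i^{\rm T}E_i\mathbf D_i$ is at most $C_1b-\Gamma b/(2M)$ under rule (a), and at most $1-\Gamma/(2M)$ under rule (b). In all cases,

$$\boldsymbol\pi_i^{\rm T}E_i\mathbf D_i\le0. \tag{8}$$

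Put $b_*=b$ under rule (a) and $b_*=1$ under rule (b), so that $\eta=\lambda_0/b_*\le b_0$. Given the past and $(Z_i,\epsilon_i)$, each $D_{ij}$ has bounded sub-exponential norm. Under rule (a) we also have

$$|D_{ij}|\le\{(\chi_{0,i}+b|u_i|)|W_i|+\Gamma b|\boldsymbol\pi_i^{\rm T}\mathbf x_i|\}|X_{ij}|.$$

Apply Hölder's inequality conditionally on $(Z_i,\epsilon_i)$, and then use $E\chi_0^2\le2b^2$. For small $b_0$ and under either rule,

$$E_i(D_{ij}^2e^{\eta|D_{ij}|})\le Cb_*^2. \tag{9}$$

Now use $\cosh(x+y)\le\cosh x+y\sinh x+y^2e^{|y|}\cosh x$. After summation over $j$, the linear term has nonpositive conditional mean by (8). Thus (9) gives

$$E_i\sum_j\cosh(\eta S_{ij})\le(1+C\lambda_0^2)\sum_j\cosh(\eta S_{i-1,j}).$$

Iterating, $E\cosh(\eta\|\mathbf S_n\|_\infty)\le p^{1+C}$. By Jensen's inequality, $E\|\mathbf S_n\|_\infty\le Cn\lambda_0b_*$. The $\ell_1$ bound in Lemma 1 now yields

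$$\boldsymbol\delta^{\rm T}\mathbf S_n/n=O_p(\rho^2b_*). \tag{10}$$

By Taylor's formula, either correction equals

$$\frac1n\sum_i(\boldsymbol\theta_i^{\rm T}\mathbf x_i)\psi(\epsilon_i+g_i)+\frac1n\sum_i(\boldsymbol\theta_i^{\rm T}\mathbf x_i)\psi'(\widehat\epsilon_i)u_i+O_p(\rho^2/K).$$

The vectors $\boldsymbol\theta_i$ are predictable and bounded, and $E(\mathbf x\mid Z,\epsilon)=\mathbf 0$. The first term is therefore an average of martingale differences, and it is $O_p\{\sigma(K)/\sqrt n\}$ by (4).

The second term equals $\boldsymbol\delta^{\rm T}\mathbf S_n/n+\delta_1$ under rule (b). Under rule (a) it equals $\boldsymbol\delta^{\rm T}\mathbf S_n/n+n^{-1}\sum_iW_iu_i$, and the last average is $\delta_1+O_p(\rho\nu+\rho/\sqrt n)$. Together with (10) and $1/K\le b$, this proves both claims. ∎

### A.4 Proof of Theorem 2(i)

Let $\widetilde\sigma^2(K)=1+E\min(\widehat\epsilon^2,K^2)$. The triangle inequality gives $|\widetilde\sigma(K)-\sigma(K)|\le\{E(g+u)^2\}^{1/2}\le2$, so $\widetilde\sigma/\sigma\in[1/3,3]$. By Chebyshev's inequality,

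$${\rm pr}\{|\widehat\sigma^2(K)/\widetilde\sigma^2(K)-1|>1/2\}\le4K^2/n .$$

Sum this over dyadic $K\le\sqrt n\rho$. With probability $1-O(\rho^2)$, we have $\widehat\sigma(K)/\sigma(K)\in[1/5,5]$ for all such $K$. We work on this event.

Note that $K_n\le1\vee\sqrt n\rho^2=o(\sqrt n\rho)$. For a large constant $C$, any dyadic $K\in[CK_n,2CK_n]$ meets the requirements defining $\widehat K$. Hence $\widehat K\le2CK_n$ and

$$\sigma(\widehat K)\le\widehat K\widehat b\le25\sigma(\widehat K)\le50C\sigma(K_n).$$

Also, $\lambda_0/\widehat b\le\lambda_0\widehat K\le2C(\lambda_0+\rho^2\sqrt{\log p})\to0$. So $(\widehat K,\widehat b)$ is admissible, and it is independent of $\mathcal D_3$.

If $\nu>\rho$, the second part of Lemma 6 gives the result. If $\nu\le\rho$ and $\widehat K\ge\sqrt n\rho^2$, then $\rho^2\widehat b\le\widehat K\widehat b/\sqrt n$, and the first part of Lemma 6 applies. In the remaining case, $\rho r^m\widehat K^{-m}\le\widehat\sigma(\widehat K)/\sqrt n$, and Lemma 5 applies. ∎

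### A.5 Proof of Theorem 2(ii)

It suffices to find two mixtures of sampling distributions from the class, with $\beta_1=t$ and $\beta_1=-t$, whose total variation distance is less than $1-2\alpha_0$. The usual testing argument then gives $\mathcal R_n(f)\ge t$. Throughout, $\boldsymbol\theta=\mathbf e_1$.

First take $g=0$, $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$ independent of $Z$, and $\boldsymbol\beta=\pm t\mathbf e_1$. The squared Hellinger distance for one observation is at most $t^2\int f'^2/f$, so $\mathcal R_n(f)\ge c/\sqrt n$. This gives the first term of the bound when $K_n=1$. Write $K=K_n$. If $K>1$, minimality in (2) implies

$$K\le\sqrt n\rho^2,\qquad K^m\sigma(K)\le\sqrt n\rho r^m. \tag{11}$$

*Step 1: a displacement hidden by the tails.* Let $V=2\int_0^Ks^2f_0(s)\,ds$, and define the probability density

$$\kappa(y)=V^{-1}I(|y|\le K)\int_{|y|}^Ksf_0(s)\,ds .$$

This is a truncated form of the zero-bias density of Goldstein and Reinert (1997). Karamata's theorem and monotonicity give $K^2{\rm pr}(|\epsilon|>K)\le CK^3f_0(K)\le CV$. Hence $V\asymp\sigma^2(K)$.

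Direct calculation gives $\int\kappa'(y)^2/f_0(|y|)\,dy=1/V$. By the Cauchy–Schwarz inequality and monotonicity, $\kappa^2(y)\le Kf_0(|y|)/(2V)$, so $\int\kappa^2(y)/f_0(|y|)\,dy\le K^2/V$.

Condition (C5) implies $(f*f)(y)\le Cf_0(|y|/2)\le Cf(y)$. For any function $h$, we have $(f*h)^2\le(f*f)\{f*(h^2/f)\}$. Therefore

$$\int\frac{(f*\kappa')^2}f\le\frac C{\sigma^2(K)},\qquad\int\frac{(f*\kappa)^2}f\le\frac{CK^2}{\sigma^2(K)}. \tag{12}$$

*Step 2: the two groups.* Let $a\in(0,1/16]$ be a small constant and put $\tau=a\rho$. The constants $C$ below do not depend on $a$. We treat two choices together:

$$\begin{aligned}
\text{(A)}\quad&t=a^2\sigma(K)/\sqrt n,&&w=4t/(\tau+4t),\qquad\text{when }K>1;\\
\text{(B)}\quad&t=a^2\rho\min(\rho,\nu),&&w=0 .
\end{aligned}$$

Using (11) in case (A), both choices satisfy

$$t/\tau\le a,\quad w\le1/4,\quad wK^m\le r^m,\quad t/\tau+wK/\sigma(K)\le Ca\rho,\quad w\tau/\sigma(K)\le4a^2/\sqrt n. \tag{13}$$

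Let $\mathbf v$ have $q-1$ entries equal to $(q-1)^{-1/2}$ on a uniformly random subset of $\{2,\ldots,p\}$, and zeros elsewhere. Put $\boldsymbol\beta=t\mathbf e_1+\tau\mathbf v$.

Let $G$ be the distribution function of the law that has mass $1-w$ at zero and density $w\kappa$ elsewhere. We hide a draw from $G$ in $Z$ by a fine random partition, in the manner of Robins and Ritov (1997). Let $Z$ be uniform, let $J=N^3$, and set

$$g(z)=G^{-1}\big\{(Jz+\xi_{\lceil Jz\rceil})\bmod1\big\},$$

where $\xi_1,\ldots,\xi_J$ are independent uniform variables. For every fixed $\boldsymbol\xi$, the variable $g(Z)$ has law $G$. Finally, let

$$\mathbf x\mid Z\sim\mathcal N\big(\mathbf 0,\ \mathbf I+\varrho(Z)(\mathbf e_1\mathbf v^{\rm T}+\mathbf v\mathbf e_1^{\rm T})\big),\qquad\varrho(Z)=\begin{cases}-t/\tau,&g(Z)=0,\\1/4,&g(Z)\ne0.\end{cases}$$

Conditions (C1) and (C2) follow from (13). In case (A), $E\varrho(Z)=0$, so $\boldsymbol\Sigma=\mathbf I$. In case (B), $\|\boldsymbol\Sigma\mathbf e_1-\mathbf e_1\|_2=t/\tau\le\nu$. Thus every $(\mathbf v,\boldsymbol\xi)$ defines a member of $\mathcal P_n(f)$. The second mixture is obtained by changing the sign of the first covariate $X_1$, which gives $\beta_1=-t$.

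Given $Z_1,\ldots,Z_N$ in distinct cells, the values $g(Z_i)$ are independent draws from $G$ under the prior. At a cost of at most $N^2/J=1/N$ in total variation, we may therefore discard the $Z_i$ and regard the $g_i$ as independent latent variables.

*Step 3: one observation.* Let $\bar f$ be the marginal density of $Y$, which does not depend on $\mathbf v$. Let $\mathbb Q$ be the law under which $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$ and $Y\sim\bar f$ are independent. Norms below are in $L^2(\mathbb Q)$.

Since $\log f$ is Lipschitz, $\bar f\ge cf$. Consequently, for any $h$ and $s$,

$$\int h^2(y-s)/\bar f(y)\,dy\le Ce^{C|s|}\int h^2/f. \tag{14}$$

Put $X_v=\mathbf v^{\rm T}\mathbf x$ and $s=tX_1+\tau X_v$. Let $\ell_\varrho(X_1,X_v)$ be the ratio of the standard bivariate normal densities with correlations $\varrho$ and $0$. The likelihood ratio of one observation with respect to $\mathbb Q$ is

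$$L_{\mathbf v}=\frac{(1-w)\ell_{-t/\tau}\,f(Y-s)+w\,\ell_{1/4}\,(f*\kappa)(Y-s)}{\bar f(Y)} .$$

For $|\varrho|\le1/4$, we have $|\partial_\varrho\ell_\varrho|\le C(1+X_1^2+X_v^2)e^{(X_1^2+X_v^2)/10}$. Thus the $L^4(\mathbb Q)$ norm of $\ell_\varrho-1$ is at most $C|\varrho|$. Also,

$$|\ell_\varrho f(y-s)-f(y)|\le(|\ell_\varrho-1|+C|s|)e^{C|s|}f(y).$$

Because $E_{\mathbb Q}(L_{\mathbf v}\mid Y)=1$, the constant $1$ is the closest function of $Y$ to $L_{\mathbf v}$. Comparing with $(1-w)f(Y)/\bar f(Y)$ and using (12)–(14), we obtain

$$\|L_{\mathbf v}-1\|^2\le C\{\tau^2+t^2/\tau^2+w^2K^2/\sigma^2(K)\}\le Ca^2\rho^2. \tag{15}$$

Next consider $\bar L(X_1,Y)=E_{\mathbb Q}(L_{\mathbf v}\mid X_1,Y)$, the likelihood ratio of $(X_1,Y)$. In the group $g=0$, ${\rm cov}(X_1,s)=t+\tau(-t/\tau)=0$, so $Y$ is independent of $X_1$. In the other group, $s=\tau_1X_1+\tau_2\zeta$, where $\zeta$ is standard normal and independent of $X_1$, and $0\le\tau_1,\tau_2\le\tau$. It follows that

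$$\bar L(x,y)-\bar L(0,y)=-\frac{w\tau_1x}{\bar f(y)}\int_0^1E_\zeta(f*\kappa')(y-z\tau_1x-\tau_2\zeta)\,dz .$$

Use the projection property again, followed by Jensen's inequality and (12)–(14). This gives

$$\|\bar L-1\|^2\le Cw^2\tau^2/\sigma^2(K)\le Ca^4/n. \tag{16}$$

*Step 4: the mixture.* We use the second moment method over sparse supports, as in Cai and Guo (2017). Expand $L_{\mathbf v}=\sum_{j\ge0}c_j(X_1,Y)H_j(X_v)$ in orthonormal Hermite polynomials. The coefficients do not depend on $\mathbf v$, and $c_0=\bar L$. For an independent copy $\mathbf v'$, we have $0\le\mathbf v^{\rm T}\mathbf v'\le1$ and

$$E_{\mathbb Q}(L_{\mathbf v}L_{\mathbf v'})=\sum_{j\ge0}(\mathbf v^{\rm T}\mathbf v')^j\|c_j\|^2\le1+\|\bar L-1\|^2+(\mathbf v^{\rm T}\mathbf v')\|L_{\mathbf v}-1\|^2 .$$

Let $U$ be the size of the intersection of the two supports, so that $\mathbf v^{\rm T}\mathbf v'\le2U/q$. By (15) and (16), the chi-squared divergence of the mixture from $\mathbb Q^N$ satisfies

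$$1+\chi^2\le e^{Ca^4}E\exp(Ca^2U\log p)\le\exp\{Ca^4+q^2p^{Ca^2}/(p-1)\}.$$

The last inequality holds because the hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). Since $q^2\le p^{2/3}$, the right side tends to $e^{Ca^4}$ when $Ca^2<1/3$.

The law $\mathbb Q$ is invariant under the sign change of $X_1$, so the second mixture obeys the same bound. The total variation distance between the two mixtures is thus at most $(e^{Ca^4}-1)^{1/2}+o(1)$. This is below $1-2\alpha_0$ for small $a$. Cases (A) and (B) give the two terms of the lower bound. ∎

### A.6 Proof of Theorem 7

Put $U_i=g_i+u_i$. Since $W_1$ is centered given $Z_1$ and the second observation,

$$ET=E[W_1\{F^*(U_1-U_2)-F^*(g_1-U_2)\}]=E\Big\{W_1u_1\int_0^1f^*(g_1-U_2+zu_1)\,dz\Big\}.$$

By (4), (5) and conditioning on $Z_1$,

$$ET=f^*(0)\delta_1+O\{\rho(\nu+r^2+\rho^2)\}=f^*(0)\delta_1+o(n^{-1/2}).$$

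Replacing $\widehat\epsilon_i$ by $\epsilon_i$ changes the kernel of $T$ by a variable whose second moment is at most

$$E\{W_1^2I(|\epsilon_1-\epsilon_2|\le|U_1-U_2|)\}\le C(r+\rho)\to0 .$$

The variance bound for U-statistics and Hoeffding's decomposition therefore give

$$T=f^*(0)\delta_1+n^{-1}\sum_iW_i\{F(\epsilon_i)-1/2\}+o_p(n^{-1/2}).$$

By (5), $E\widehat f^*=f^*(0)+O(h^2+r^2+\rho^2)$. The residuals have a bounded density, so ${\rm var}(\widehat f^*)\le C\{n^{-1}+(n^2h)^{-1}\}$. Hence $\widehat f^*$ is consistent and $\delta_1\{\widehat f^*-f^*(0)\}=o_p(n^{-1/2})$. Averaging over the three rotations,

$$\widehat\beta_1^{\rm d}-\beta_1=\frac1{Nf^*(0)}\sum_{i=1}^NW_i\{F(\epsilon_i)-1/2\}+o_p(N^{-1/2}).$$

The summands have bounded third moments and variance $EW^2/12$. By (C2) and (C3), $EW^2=(\boldsymbol\Sigma^{-1})_{11}+O(\nu)$ and $(\boldsymbol\Sigma^{-1})_{11}\ge M^{-2}$. Lyapunov's theorem completes the proof. ∎
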